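# Synthesizing $t$-doped stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that almost every Clifford+$T$ circuit can be read back, gate by gate, from the exact Pauli expectation values of its output state. For a random $n$-qubit circuit with up to $2^{n-3\sqrt n}$ $T$-gates, a deterministic algorithm recovers the circuit in time polynomial in the size of this description and certifies that its $T$-count is minimal. The optimal circuit is unique up to elementary moves. The same holds for unitaries, and for adversarial circuits in which each $T$-gate follows a random Clifford on only $O(\log t)$ qubits. In these settings we obtain a polynomial-time algorithm for the $T$-count problem of Gosset, Kliuchnikov, Mosca and Russo, and a proper learning algorithm with resources $\operatorname{poly}(n,2^t)$. The proofs rest on an exact formula for the two leading $\sqrt2$-adic digits of the Pauli expectation values.

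## 1 Introduction

Knowing a quantum state exactly is different from knowing how to prepare it. A list of expectation values predicts every experiment, but it shows no evident trace of the gates that produced the state, least of all when the circuit is deep and random. Exact synthesis is the task of turning such a list back into a circuit.

To be concrete, consider $n$-qubit circuits made of Clifford gates and $t$ copies of $T=\operatorname{diag}(1,e^{i\pi/4})$. Their outputs on $|0^n\rangle$ are the *$t$-doped stabilizer states*. The *$T$-count* $\tau$ of a state or unitary is the least number of $T$-gates in a circuit producing it up to a phase. We call the list of all Pauli expectation values of a state its *Pauli table*. The table of a unitary is that of its Choi state, and it can be computed from the matrix in polynomial time.

Montanaro [1] showed how to learn stabilizer states, and Lai and Cheng [2] treated circuits with one layer of $T$-gates. General $t$-doped states can be learned with resources $\operatorname{poly}(n,2^t)$ [3–5]. The algorithm of Leone, Oliviero and Hamma [3] learns the table exactly, by exploiting the discreteness of its entries. They ask whether a Clifford+$T$ circuit can then be synthesized from what has been learned.

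The corresponding question for unitaries is older. On one qubit, optimal synthesis is efficient and the optimal circuit is essentially unique [6, 7]. On many qubits, general exact synthesis does not minimize the $T$-count [8]. Gosset, Kliuchnikov, Mosca and Russo [9] minimize it in time $2^{nt}\operatorname{poly}(2^n,t)$, and ask whether time $\operatorname{poly}(2^n,t)$ is possible. That running time has been reached by a heuristic whose guarantee rests on a conjecture [10]. Recent algorithms recover random circuits provably, but only for $t<n$ in the case of states [11] and $t\le 2n$ in the case of unitaries [12]. In those ranges the object is a product state up to a Clifford.

In this paper we answer both questions for almost all circuits, up to lengths exponential in $n$. The entries of the table have the form $(\alpha+\sqrt2\beta)/\sqrt2^{\,t}$ with integers $\alpha,\beta$. We find that the parities of these integers do not scramble. The parity of $\alpha$ singles out one coset of a stabilizer group. The parity of $\beta$ carries one mark for each $T$-gate, and the marks reveal which gate came last.

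We now state the results. Algorithm 1 takes an exact table and either aborts or returns a circuit of minimum $T$-count. It uses $O(4^n t(t+n^2))$ bit operations for a state and $O(16^n t(t+n^2))$ for a unitary. Say that a circuit $U$ with $t$ $T$-gates is *recovered* if the following hold both for $U$ and for $U|0^n\rangle$:

1. The $T$-count is exactly $t$, and ancillas prepared in $|0\rangle$ and later discarded cannot lower it.
2. Algorithm 1 returns a circuit with $t$ $T$-gates.
3. Every $n$-qubit circuit with $t$ $T$-gates for the same object equals the original up to the elementary moves of Section 3.

**Theorem 1.** *Let $U=C_tTC_{t-1}\cdots TC_0$, where the $C_j$ are independent uniform $n$-qubit Cliffords and $T$ acts on the first qubit. If $t\le2^{n-3\sqrt n}$, then $U$ is recovered with probability $1-O(n^3t2^{-n})$.*

Much less randomness is enough. A *$k$-padded circuit* is built in rounds by an adversary who sees all earlier random choices. In each round the adversary applies any Clifford, chooses a block of qubits, and chooses targets in the block, leaving at least $k$ of its qubits untargeted. A uniform Clifford is then applied to the block, followed by $T$ on each target. An arbitrary Clifford ends the circuit.

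**Theorem 2.** *A $k$-padded circuit with $t$ $T$-gates is recovered with probability at least $1-t^32^{-k}$.*

Thus blocks of $O(\log t)$ qubits suffice, in any geometry and at any $T$-depth.

**Theorem 3.** *With the probabilities over $U$ given in Theorems 1 and 2, the following also holds. Given $t$ and copies of $U|0^n\rangle$, or uses of $U$, a quantum algorithm outputs an exact circuit of minimum $T$-count. It needs $\operatorname{poly}(n,2^t)$ copies and time, and fails with probability $O(n2^{-n})$.*

## 2 Arithmetic structure of $t$-doped stabilizer states

We treat states and unitaries together, on a register of $N$ qubits with gates acting on the first $n$. For states $N=n$, and for Choi states $N=2n$.

Pauli operators are labelled by $q\in\mathbb F_2^{2N}$, with fixed Hermitian representatives $\sigma_q$. The symplectic form $[p,q]$ is $0$ if the operators commute and $1$ otherwise. Let $V$ be the space of labels supported on the first $n$ qubits. The table of $\psi$ is $a(q)=\langle\psi|\sigma_q|\psi\rangle$. Standard facts are collected in Appendix A.

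For a Hermitian Pauli operator $P$, put $R(P)=e^{-i\pi P/8}$. Moving all Cliffords to the input writes the output of a circuit, up to a phase, as

$$|\psi\rangle=R(P_t)\cdots R(P_1)|\psi_0\rangle .\tag{1}$$

Here $\psi_0$ is a stabilizer state and the *axes* are $P_j=\pm\sigma_{p_j}$ with $p_j\in V\setminus\{0\}$. We call $W=(\psi_0;P_1,\dots,P_t)$ a *word* of length $t$ preparing $\psi$.

A rotation with label $p$ changes the table by

$$a'(q)=\begin{cases}a(q),&[p,q]=0,\\ \big(a(q)\pm a(q+p)\big)/\sqrt2,&[p,q]=1.\end{cases}\tag{2}$$

Let $\operatorname{sde}(\psi)$, the smallest denominator exponent, be the least $s\geq 0$ such that $\sqrt2^{\,s}a(q)\in\mathbb Z[\sqrt2]$ for all $q$. Equation (2) gives the known bound [9, 13]

$$\tau(\psi)\ge\operatorname{sde}(\psi).\tag{3}$$

It also applies to circuits with ancillas, because the table of a reduced state is part of the full table.

To decide when a word has $\operatorname{sde}(\psi)=t$, imagine *measuring* its axes in order, starting from $\psi_0$. Let $L_0$ be the space of labels of the stabilizers of $\psi_0$. After $j$ measurements this space becomes

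$$L_j=K_j+\langle p_j\rangle,\qquad K_j=L_{j-1}\cap p_j^\perp .\tag{4}$$

Each $L_j$ is Lagrangian, meaning $L_j^\perp=L_j$. We call the word *tight* if $p_j\notin L_{j-1}$ for every $j$, that is, if every measurement has a random outcome.

For a tight word the sum in (4) is direct. Hence each $q\in L_t$ has a unique *history*

$$q^{(t)}=q,\qquad q^{(j-1)}=q^{(j)}+x_jp_j\in K_j,\qquad x_j\in\mathbb F_2 .\tag{5}$$

Write $x(q)=(x_1,\dots,x_t)$. The *mark* of gate $j$ is the linear functional $d_j\in L_t^*$ given by $d_j(q)=x_j$. Let $\mu(d)$ be the number of gates with mark $d$.

The cosets of a Lagrangian $L$ are also indexed by functionals. For $c\in L^*$, the corresponding coset is

$$F_L(c)=\{r:\ [r,q]=c(q)\text{ for all }q\in L\}.$$

The following structure theorem involves no randomness. It is proved in Appendix B.1.

**Theorem 4.** *Let a word of length $t$ prepare $\psi$, and write $\sqrt2^{\,t}a=\alpha+\sqrt2\beta$ with integer-valued $\alpha,\beta$.*

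*(a) $\operatorname{sde}(\psi)=t$ if and only if the word is tight.*

*(b) If the word is tight, then $\alpha$ is odd exactly on one coset $F_{L_t}(c)$. Moreover, for all $d\in L_t^*$, $r\in F_{L_t}(c+d)$ and $q\in L_t$,*

$$\beta(r+q)-\beta(r)\equiv\mu(d)\,d(q)\pmod 2.\tag{6}$$

By (a) and (3), every tight circuit is $T$-optimal. Tightness can be checked from the circuit in time $\operatorname{poly}(n,t)$ by stabilizer simulation.

By (b), the table determines $L_t$ and all nonzero marks of odd multiplicity. For $q\in L_t$, define

$$w(q)=2^{-N}\,\big|\{r:\ \beta(r+q)\not\equiv\beta(r)\bmod 2\}\big| .\tag{7}$$

Each coset has $2^N$ elements, so (6) gives

$$w(q)=\big|\{d\in L_t^*:\ \mu(d)\text{ odd},\ d(q)=1\}\big| .\tag{8}$$

## 3 Synthesis algorithm from the Pauli table

Call $q\in L_t\cap V$ a *candidate* if $w(q)=1$. By (7), the set of candidates depends only on the state.

The last axis of any tight word is a candidate. Indeed, its history is zero before time $t$, so $d_t(p_t)=1$ and $d_j(p_t)=0$ for $j<t$. Equation (8) then gives $w(p_t)=1$. This suggests the following procedure.

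**Algorithm 1.** The input is the exact table of $\psi$. While $s=\operatorname{sde}(\psi)>0$:

1. Write $\sqrt2^{\,s}a=\alpha+\sqrt2\beta$. Check that the set where $\alpha$ is odd is a coset of a Lagrangian $L$.
2. Choose any $q\in L\cap V$ with $w(q)=1$.
3. Record $\sigma_q$, replace $\psi$ by $R(\sigma_q)^\dagger\psi$, and check that the exponent has dropped to $s-1$.

Abort if a check fails or no $q$ exists. Otherwise, output the final state followed by the recorded rotations in reverse order.

When $s=0$, the entries of the table lie in $\{0,\pm1\}$. Purity forces exactly $2^N$ of them to be nonzero, so the final state is a stabilizer state. In the unitary case it is the Choi state of a Clifford. Any output therefore has $\operatorname{sde}(\psi)$ $T$-gates, and is optimal by (3).

On a $t$-doped input there are at most $t$ rounds, and all entries have $O(t)$ bits. The function $w$ is obtained from the autocorrelation of $(-1)^\beta$, which the fast Walsh–Hadamard transform computes in $O(4^NN^2)$ bit operations. The total cost is $O(4^Nt(t+N^2))$.

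It remains to understand when every candidate is a correct choice. Three *elementary moves* change a word without changing its state:

- **M1.** Exchange adjacent commuting axes.
- **M2.** Replace $P_j$ by $P_jG$, where $G$ is a Pauli operator with $G\psi_0=\psi_0$ that commutes with $P_1,\dots,P_j$. The new label must lie in $V\setminus\{0\}$.
- **M3.** Replace $P_j$ by $-P_j$ using $R(P_j)=R(-P_j)R(P_j)^2$, and move the Clifford $R(P_j)^2$ to the input.

For unitaries M2 does nothing, because $L_0\cap V=\{0\}$. Write $W\setminus j$ for the word with axis $j$ deleted.

**Lemma 1.** *Let $W$ be tight. Suppose that $q\in L_t\cap V$ and that $x(q)$ has a single one, in position $j$. Then M1 and M2 turn $W$ into $W\setminus j$ followed by an axis $\pm\sigma_q$. The word $W\setminus j$ is tight.*

We define *readable* words by induction on the length. Words of length zero are readable. A longer word $W$ is readable if it is tight and, for every candidate $q$, the vector $x(q)$ has a single one, in some position $j$, and $W\setminus j$ is readable. Conjugating a word by a Clifford on the first $n$ qubits preserves readability.

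**Lemma 2.** *Suppose a readable word of length $t$ prepares $\psi$. Then $\tau(\psi)=t$, even with ancillas, and Algorithm 1 does not abort. Every word of length $t$ preparing $\psi$ is obtained from the given one by elementary moves.*

Both lemmas are proved in Appendix B. Theorems 1 and 2 now reduce to showing that the corresponding words are readable.

## 4 Random $t$-doped circuits

Call a tight word *separated* if its marks are nonzero and pairwise distinct. In that case (8) says that $w(q)$ is the Hamming weight of $x(q)$.

**Lemma 3.** *Separated words are readable.*

The proof is in Appendix B.4. To see how separation can fail, we follow the marks as a tight word grows. Define a linear map $\theta_j:L_{j-1}^*\to L_j^*$ and a functional $e_j\in L_j^*$ by

$$(\theta_jd)|_{K_j}=d|_{K_j},\quad(\theta_jd)(p_j)=0,\qquad e_j|_{K_j}=0,\quad e_j(p_j)=1 .\tag{9}$$

By (5), the marks $d_i^{(j)}$ of the prefix of length $j$ satisfy

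$$d_i^{(j)}=\theta_jd_i^{(j-1)}\quad(i<j),\qquad d_j^{(j)}=e_j .\tag{10}$$

The new mark $e_j$ lies outside the image of $\theta_j$. The kernel of $\theta_j$ is $\{0,s_j\}$, where $s_j=[p_j,\cdot\,]|_{L_{j-1}}$ is the *syndrome* of the new axis. Tightness at step $j$ means $s_j\ne0$.

A separated word therefore stays separated unless $s_j$ is zero, an existing mark, or the sum of two existing marks. This excludes at most $1+\binom j2$ values, and each value corresponds to one coset of $L_{j-1}$. Suppose that, conditioned on the past, each $p_j$ falls in any given Lagrangian coset with probability at most $\varepsilon$. Then

$$\Pr[W\text{ is not separated}]\le\varepsilon\sum_{j=1}^t\Big(1+\binom j2\Big)=\varepsilon\,\frac{t^3+5t}{6}\le\varepsilon t^3.\tag{11}$$

Appendix B.5 shows that $k$-padded circuits have $\varepsilon\le2^{-k}$, and deduces Theorem 2.

For uniform circuits, (11) reaches only $t\approx2^{n/3}$. Longer words can have colliding marks, but most collisions create no false candidate. In Appendix C we show that the most recent $3n$ gates already exclude false candidates, which proves Theorem 1.

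The range of Theorem 1 is nearly the largest in which (3) can certify that $\tau=t$. A uniform axis lies in a given Lagrangian of $\mathbb F_2^{2n}$ with probability $1/(2^n+1)$. For states, Theorem 4 thus gives exactly

$$\Pr[\operatorname{sde}(\psi)=t]=\Big(1-\frac1{2^n+1}\Big)^t .\tag{12}$$

The $T$-count itself continues to grow at almost the full rate, as we prove in Appendix D.

**Proposition 5.** *For the uniform circuits of Theorem 1, and for all $n$ and $t$,*

$$\mathbb E\,\tau(U)\ \ge\ \mathbb E\,\tau(U|0^n\rangle)\ \ge\ \Big(1-\frac2{2^n+1}\Big)t .$$

## 5 Learning algorithm without access to the Pauli table

We now prove Theorem 3. Let $\psi$ be prepared by a readable word of length $t$. In the unitary case, each use of $U$ supplies one copy of the Choi state.

We use the following result of Ref. [3]. From $\operatorname{poly}(N,2^t)$ copies of a $t$-doped state, and in as much time, one can learn its Pauli stabilizer group exactly, with failure probability $O(N2^{-N})$. This yields a Clifford $D$ such that

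$$D|\psi\rangle=|0^{N-\nu}\rangle\otimes|\phi\rangle,\qquad \nu\le t .$$

Algorithm 1 needs the integers $\alpha,\beta$ for each entry of the table of $\phi$. We obtain them by the standard device of Galois conjugation, as used for example in Ref. [14].

Let $\omega=e^{i\pi/4}$. The automorphism $\omega\mapsto-\omega$ fixes $i$, negates $\sqrt2$, and commutes with complex conjugation. It therefore maps the table of a Clifford+$T$ state to the table of another unit vector. Hence every entry satisfies both bounds

$$|\alpha\pm\sqrt2\beta|\le\sqrt2^{\,t}.$$

There are $O(2^t)$ such integer pairs. For two distinct pairs, $(\Delta\alpha)^2-2(\Delta\beta)^2$ is a nonzero integer, so the corresponding entries differ by at least $2^{-t-1}$. We measure each of the $4^\nu$ Pauli operators $O(4^t(n+t))$ times and round to the nearest allowed value. By Hoeffding's inequality, all pairs are correct except with probability $2^{-n}$.

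Algorithm 1 can now be run without expanding the table. In the frame defined by $D$, the entry at $(z,q)$ is the entry of $\phi$ at $q$ if $z$ labels a product of $Z$'s, and zero otherwise. The two states thus have the same exponent. The Lagrangian of the large state consists of the pairs $(z,q)$ with $z$ of $Z$-type and $q$ in the Lagrangian of $\phi$, and $w(z,q)=w_\phi(q)$.

For each $q$ with $w_\phi(q)=1$, Gaussian elimination decides whether some such $(z,q)$ lies in the image of $V$. The corresponding rotation acts on $|0^{N-\nu}\rangle\otimes|\phi\rangle$ as a rotation of $\phi$ alone, so the compressed form is preserved. Each round costs $\operatorname{poly}(n,2^t)$, and Lemma 2 shows that the algorithm succeeds. This proves Theorem 3.

## 6 Related work

The closest antecedent of our method is the treatment of the Matsumoto–Amano normal form [6] by Giles and Selinger [7]. They read the last syllable of a single-qubit circuit from the parities of its Bloch matrix. On one qubit, $L_t$ has a single nonzero element, so the parity of $\alpha$ is enough. For an $n$-qubit state, $L_t$ has $2^n-1$ nonzero elements, and Eq. (6) is what selects among them.

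The rotation form (1) and the denominator bound come from Ref. [9]. For states, the bound is essentially the dyadic monotone of Ref. [13]. Optimality was known for independent commuting axes [15], which form a special class of tight words for unitaries. Bounds from stabilizer nullity [13, 16] cannot exceed $2n$.

Mosca and Mukhopadhyay [10] guide a search by denominator exponents and Hamming weights. Kliuchnikov and Schönnenbeck [17] guide one by lattice invariants, and prove efficiency, without optimality, for cases including two-qubit Clifford+$T$. Our guarantee concerns a different algorithm, and we do not prove the conjecture of Ref. [10].

The learners of Haug [11] and of Aguilar, Jerbi, Eisert and Bittel [12] run in time $\operatorname{poly}(n)$. Within their ranges, $t<n$ and $t\le2n$, they are much faster than Theorem 3. Theorem 3 applies far beyond those ranges, where it replaces a search over $2^{\Theta(nt)}$ words by a cost of $2^{O(t)}\operatorname{poly}(n)$.

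Finally, linear growth of exact circuit complexity is known for random circuits, up to factors depending on $n$ [18, 19]. For the $T$-count, Theorem 1 gives the exact value over an exponentially long range.

## 7 Conclusions

Two parities per entry of the Pauli table expose the last gate of a typical Clifford+$T$ circuit. Repeating this observation gives optimal synthesis, uniqueness of the optimal circuit, and proper learning.

Several questions remain. First, we do not settle the worst-case problem of Ref. [9]. Structured circuits are often not tight, and even tight words need not be unique. For example, the two-qubit axis sequences

$$(-ZX,\,-ZZ,\,IZ,\,ZX)\qquad\text{and}\qquad(IX,\,-ZZ,\,IZ,\,-IX)$$

are both tight as words for a unitary, and both implement controlled-$R(-X)R(Z)^2R(X)$. Can one decide whether $\tau=\operatorname{sde}$ in time $\operatorname{poly}(2^n,t)$ for every input?

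Second, Proposition 5 shows that random circuits remain nearly optimal when $t\gg2^n$, but we do not know how to recover them in that regime. Third, it would be useful to have an analogue of Theorem 4 for Toffoli gates.

## A Technical preliminaries

**Labels.** A subspace is isotropic if the symplectic form vanishes on it. An isotropic subspace of a $2b$-dimensional symplectic space has at most $2^b$ elements. Consequently, a Lagrangian coset meets any $2b$-dimensional symplectic subspace in at most $2^b$ points.

Cliffords act on labels by symplectic maps. This action is transitive on tuples of a given length of independent, mutually commuting labels.

**Rotations.** If $P$ and $Q$ commute, then $R(P)^\dagger QR(P)=Q$. If they anticommute, then $R(P)^\dagger QR(P)=(Q+iPQ)/\sqrt2$. This gives (2). The operator $R(P)^2$ is a Clifford, and $T$ equals $R(Z)$ up to a phase.

**Circuits and words.** Let $E_j$ be the product of the Clifford gates preceding the $j$th $T$-gate, and let $E$ be the product of all the Clifford gates. Up to a phase, the circuit equals

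$$E\,R(P_t)\cdots R(P_1),\qquad P_j=E_j^\dagger ZE_j,$$

where $Z$ acts on the target of that gate. Conjugating the axes by $E$ gives (1). Since conjugation preserves readability, we may ignore $E$ in probability estimates. The initial state is then $|0^n\rangle$ or $n$ Bell pairs. In the ensemble of Theorem 1, the labels $p_j$ are independent and uniform in $V\setminus\{0\}$.

## B Proofs

### B.1 Proof of Theorem 4

Write $\sqrt2^{\,j}a_j=\alpha_j+\sqrt2\beta_j$ for the table after $j$ gates. For $f:\mathbb F_2^{2N}\to\mathbb F_2$, define

$$(\mathsf A_pf)(r)=[p,r]\,\big(f(r)+f(r+p)\big),\qquad(\mathsf C_pf)(r)=(1+[p,r])\,f(r).$$

On labels commuting with the axis, (2) sends $(\alpha,\beta)$ to $(2\beta,\alpha)$. On the other labels it adds or subtracts two pairs. Therefore, modulo 2,

$$\alpha_j=\mathsf A_{p_j}\alpha_{j-1},\qquad\beta_j=\mathsf A_{p_j}\beta_{j-1}+\mathsf C_{p_j}\alpha_{j-1},\tag{13}$$

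with $\alpha_0=1_{L_0}$ and $\beta_0=0$.

Say that $f$ has *type $(c,d)$* with respect to $L$ if it vanishes outside $F_L(c)$ and satisfies $f(r+q)=f(r)+d(q)$ for $r\in F_L(c)$ and $q\in L$.

**Lemma 4.** *Let $L$ be Lagrangian and $p\notin L$. Put $K=L\cap p^\perp$ and $L'=K\oplus\langle p\rangle$, and define $\theta,e$ as in (9). Then:*

*(i) $\mathsf A_p1_{F_L(c)}=1_{F_{L'}(\theta c+e)}$.*

*(ii) If $f$ has type $(c,d)$ for $L$, then $\mathsf A_pf$ has type $(\theta c+e,\theta d)$ for $L'$.*

*(iii) $\mathsf C_p1_{F_L(c)}$ has type $(\theta c,e)$ for $L'$.*

*Proof.* For $b\in\mathbb F_2$, let $F^b=\{r\in F_L(c):[r,p]=b\}$. Since $p\notin L=L^\perp$, the functional $[\cdot,p]$ is nonzero on $L$, with kernel $K$. Thus each $F^b$ is a coset of $K$. Also $F^b+p$ is disjoint from $F_L(c)$, because $p\notin L$.

The union $F^b\cup(F^b+p)$ is a coset of $L'$. Its functional agrees with $c$ on $K$ and takes the value $b$ at $p$. Hence

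$$F^b\sqcup(F^b+p)=F_{L'}(\theta c+be).$$

Suppose $f$ vanishes outside $F_L(c)$. Then $\mathsf A_pf(r)=\mathsf A_pf(r+p)=f(r)$ for $r\in F^1$, and $\mathsf A_pf$ vanishes elsewhere. This proves (i) and (ii).

The function $\mathsf C_p1_{F_L(c)}$ is the indicator of $F^0$. On $F^0\sqcup(F^0+p)$ it is invariant under $K$ and flips under translation by $p$. This proves (iii). ∎

We claim that for every tight prefix of length $j$ there is $c_j\in L_j^*$ such that, modulo 2,

$$\alpha_j=1_{F_{L_j}(c_j)},\qquad\beta_j=\sum_{i\le j}f_i,\qquad f_i\text{ of type }\big(c_j+d_i^{(j)},\,d_i^{(j)}\big).$$

For $j=0$, take $c_0=0$. For the inductive step, put $c_j=\theta_jc_{j-1}+e_j$ and apply (13). Part (i) gives $\alpha_j$. Part (ii), together with (10), gives the required types for the old summands. By (iii), the new summand has type $(\theta_jc_{j-1},e_j)=(c_j+e_j,e_j)$, as required.

At $j=t$, only the $\mu(d)$ summands with $d_i=d$ can be nonzero on $F_{L_t}(c_t+d)$. Adding them gives (6), which proves (b). Since some value of $\alpha_t$ is odd, a tight word has $\operatorname{sde}(\psi)=t$.

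If the word is not tight, take the first $j$ with $p_j\in L_{j-1}$. Modulo 2, $\alpha_{j-1}$ is the indicator of a coset of $L_{j-1}$, so it is invariant under translation by $p_j$. By (13), the functions $\alpha_j,\dots,\alpha_t$ are even everywhere. Every $\alpha_t+\sqrt2\beta_t$ is then divisible by $\sqrt2$, and $\operatorname{sde}(\psi)<t$. This proves (a). ∎

### B.2 Proof of Lemma 1

By (5), the history of $q$ equals some $g\in L_0$ before time $j$, and equals $q=g+p_j$ from time $j$ on. Thus $g$ commutes with $p_1,\dots,p_j$, and $q$ commutes with $p_{j+1},\dots,p_t$.

Let $G$ be the stabilizer of $\psi_0$ with label $g$. It fixes the state just before gate $j$, so $R(P_j)$ and $R(P_jG)$ agree on that state. Apply M2, and then use M1 to bring $P_jG=\pm\sigma_q$ to the end.

The resulting word has length $t$ and prepares $\psi$, so it is tight by Theorem 4(a). Its prefix $W\setminus j$ is therefore tight. ∎

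### B.3 Proof of Lemma 2

The value of $\tau$ follows from Theorem 4(a) and (3). We prove the other claims by induction on $t$, the case $t=0$ being immediate.

Step 1 of the algorithm succeeds by Theorem 4(b), and $p_t$ is a candidate. Let $q$ be any candidate and $Q$ either of $\pm\sigma_q$. By readability and Lemma 1, followed if necessary by M3, we can transform $W$ into a word ending in $Q$. Its prefix is a Clifford conjugate of some readable $W\setminus j$. Thus $R(Q)^\dagger\psi$ is prepared by a readable word of length $t-1$. Step 3 succeeds, and by induction the algorithm does not abort.

Let $W'$ be another word of length $t$ preparing $\psi$. It is tight by Theorem 4(a), so the label of its last axis $Q$ is a candidate. As just shown, elementary moves turn $W$ into a word that ends in $Q$ and has a readable prefix. The two prefixes prepare the same state, so they are related by elementary moves by induction. ∎

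### B.4 Proof of Lemma 3

We use induction on the length. Let $W$ be separated and let $q$ be a candidate. By (8), $x(q)$ has a single one, say in position $j$. Lemma 1 gives a tight word $W'=(W\setminus j,\pm\sigma_q)$ for the same state.

By (6) applied to $W$, the parity of $\beta$ is nonconstant on exactly $t$ cosets of $L_t$. This is a property of the state. By (6) applied to $W'$, that word has $t$ distinct nonzero marks, so it is separated.

A prefix of a separated word is separated, because the linear maps in (10) preserve zeros and equalities. Hence $W\setminus j$ is separated, and it is readable by induction. ∎

### B.5 Proof of Theorem 2

Consider a round whose block has $b$ qubits and $\ell\le b-k$ targets. Condition on everything before its random Clifford. The labels of the $\ell$ axes then form a uniform tuple of independent commuting vectors in a fixed $2b$-dimensional symplectic subspace.

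Reveal these labels in order. If the first $i<\ell$ of them span $I$, the next is uniform in $I^\perp\setminus I$, taken inside that subspace. This set has $2^{2b-i}-2^i$ elements, and a Lagrangian coset contains at most $2^b$ of them. Since $b-i\ge k+1$, the probability of any such coset is at most

$$\frac{2^{b-i}}{4^{b-i}-1}\le2^{1-(b-i)}\le2^{-k}.$$

Apply (11) to both the word for $U|0^n\rangle$ and the word for the Choi state. For $t\ge2$, the probability that either is not separated is at most $2^{-k}(t^3+5t)/3\le t^32^{-k}$. For $t=1$, the Choi word is always separated because $L_0\cap V=\{0\}$, so the same bound holds. Lemmas 3 and 2 finish the proof. ∎

## C Circuits of exponential length

We prove Theorem 1 by bounding the probability that a uniform word is not readable. The argument works for any fixed stabilizer state $\psi_0$, so it covers both states and unitaries. We may assume that $n$ is large. Set

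$$m=3n,\qquad \rho=\lceil\sqrt n\,\rceil,\qquad\varepsilon=2^{1-n}.$$

A uniform label in $V\setminus\{0\}$ falls in any Lagrangian coset with probability at most $\varepsilon$. If $t<m$, Eq. (11) already gives the required bound. We therefore assume $m\le t\le2^{n-3\sqrt n}$.

### C.1 One round of the algorithm

Call a sequence of $j\ge m$ labels *good* if its last $n$ labels are linearly independent and if, whenever it is tight, it has both of these properties:

- Its last $m$ marks are nonzero and distinct.
- Every candidate $q$ equals a label $p_i$ that commutes with all later labels, and $x(q)$ has its only one in position $i$.

**Lemma 5.** *For $m\le j\le2^{n-3\sqrt n}$, a uniform sequence of $j$ labels is good with probability $1-O(n^32^{-n})$.*

*Proof.* The last $n$ labels are dependent with probability at most $\sum_{i<n}2^i/(4^n-1)\le\varepsilon$.

Put $u=j-m$. Call the indices up to $u$ *old* and the others *recent*. Condition on the old labels, which we may assume form a tight word. We bound three events, each understood to include the condition that the whole word is tight.

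*Event 1: some $q\in L_j\cap V$ has $q^{(u)}\ne0$ and has $x_i=1$ for at most $\rho$ recent indices.*

The history of $q$ stays in $V$. There are at most $2^n$ choices of $q^{(u)}\in L_u\cap V$, and at most $(m+1)^\rho$ choices of the recent $x_i$. Fix these choices. For each recent $i$, the vector $q^{(i-1)}$ is then determined by the labels before $p_i$.

In a tight word a nonzero history cannot later become zero, since that would give $p_i=q^{(i-1)}\in L_{i-1}$. Each recent $p_i$ must therefore commute with a nonzero vector of $V$ determined by its past. This has conditional probability below $1/2$. The event has probability at most

$$2^n(m+1)^\rho\,2^{-m}\le2^{-n}.$$

*Event 2: a recent mark is zero, or two recent marks are equal.*

The argument leading to (11), applied to the recent marks alone, bounds the probability by $m^3\varepsilon$.

*Event 3: for at least $\rho$ recent indices, the mark equals some old mark.*

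Fix distinct recent indices $i_1,\dots,i_\rho$ and old indices $o_1,\dots,o_\rho$, the latter not necessarily distinct. There are at most $(mu)^\rho$ choices. Let $Y\subset\mathbb F_2^j$ be the span of the indicator vectors of the pairs $\{i_l,o_l\}$. For $u\le k\le j$, define

$$\Phi_k(y)=\Big(\sum_{i\le k}y_id_i^{(k)},\ y_{k+1},\dots,y_j\Big).$$

Since the $i_l$ are distinct, $\dim\Phi_u(Y)=\rho$. If $d_{i_l}=d_{o_l}$ for all $l$ at time $j$, then $\Phi_j(Y)=\{0\}$.

By (10), $\Phi_k$ is $\Phi_{k-1}$ followed by the linear map

$$(d,y_k,y_{k+1},\dots)\mapsto(\theta_kd+y_ke_k,\ y_{k+1},\dots).$$

Its kernel is $\{0,(s_k,0,\dots,0)\}$. The dimension of the image of $Y$ thus drops by at most one per step. A drop requires $s_k$ to take one of at most $2^\rho$ values determined by the past, which has conditional probability at most $2^\rho\varepsilon$.

The probability of $\rho$ drops in $m$ steps is therefore at most $(m2^\rho\varepsilon)^\rho$. Summing over the choices of indices bounds Event 3 by

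$$(m^2u\,2^\rho\varepsilon)^\rho\le\big(36n^2\,2^{-2\sqrt n}\big)^\rho\le2^{-n}.$$

Now suppose that the word is tight and none of the three events occurs. The recent marks are then nonzero and distinct. Let $q$ be a candidate.

If $q^{(u)}\neq0$, at least $\rho+1$ recent marks take the value one at $q$. At most $\rho-1$ of them equal an old mark, so at least two have multiplicity one. Equation (8) gives $w(q)\ge2$, a contradiction.

Hence $q^{(u)}=0$, and all old marks vanish at $q$. Every mark taking the value one at $q$ is therefore recent and has multiplicity one. By (8), $x(q)$ has a single one, say in position $i$. Its history then shows that $q=p_i$ and that $p_i$ commutes with all later labels. ∎

### C.2 All rounds

The algorithm may remove commuting gates out of order, so the remaining word need not be a prefix of the original.

Call $J\subset\{1,\dots,t\}$ *closed* if $[p_i,p_k]=0$ whenever $i<k$, $i\notin J$ and $k\in J$. Let $W_J$ be the corresponding subword, with the same initial state.

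**Lemma 6.** *Fix $m\le j\le t$. Except with probability $O(n^32^{-n})$, every closed $J$ of size $j$ whose last $n-1$ labels are independent gives a good subword $W_J$.*

*Proof.* Fix a sequence $v$ of $j$ labels whose last $n-1$ are independent. Let $\gamma_l$ be the probability that a uniform label commutes with the last $l$ labels of $v$. Then $\gamma_l\le2^{-\min(l,n-1)}$.

A set $J$ of size $j$ is determined by the numbers $h_1,\dots,h_j$, where $h_l$ counts the omitted indices followed by exactly $l$ elements of $J$. By independence of the labels,

$$\Pr[J\text{ is closed and has labels }v]=(4^n-1)^{-j}\prod_{l=1}^j\gamma_l^{h_l}.$$

Summed over $J$, the product on the right contributes at most

$$\prod_{l=1}^j\frac1{1-\gamma_l}\le(1-2^{1-n})^{-t}\prod_{l\ge1}\frac1{1-2^{-l}}\le4,$$

since the infinite product is below $3.47$ and $n$ is large. So $v$ appears on some closed set with at most four times its probability under the uniform distribution. Sum over those $v$ that are not good, and apply Lemma 5. ∎

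Except with probability $O(n^3t2^{-n})$, the whole word is tight and good, and the conclusion of Lemma 6 holds for every $j$. Assume this. Call $J$ *admissible* if it is closed, $|J|\ge m$, and $W_J$ is tight and good. We show by induction on $|J|$ that $W_J$ is readable for every admissible $J$.

If $|J|=m$, goodness says that $W_J$ is separated, and Lemma 3 applies.

If $|J|>m$, every candidate is a label $p_i$ that commutes with all later labels of $W_J$, and its vector $x$ has a single one at that gate. The set $J\setminus\{i\}$ is closed, and its word is tight by Lemma 1. Its last $n-1$ labels are among the last $n$ labels of $W_J$, so they are independent. By Lemma 6 its word is good. Thus $J\setminus\{i\}$ is admissible, and its word is readable by induction. It follows that $W_J$ is readable.

The full index set is admissible, so the original word is readable. Applying this to the state and to the Choi state, and using Lemma 2, proves Theorem 1. ∎

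## D The $T$-count at all lengths

We prove Proposition 5 using the lattice spanned by stabilizer states. This is a Barnes–Wall lattice, whose denominators were used for synthesis in Ref. [17].

Let $\lambda=1-\omega$. In $\mathbb Z[\omega]$, the element $\lambda$ is prime, and both $\eta=\lambda^2/\sqrt2$ and $\bar\lambda/\lambda$ are units. Let $\Sigma$ be the finite orbit of $|0^n\rangle$ under the group generated by $H$, $S$ and CNOT. Let $\Lambda$ be the $\mathbb Z[\omega]$-span of $\Sigma$. For a vector $v$ produced by these gates and $T$, put

$$h(v)=\min\{h\in\mathbb Z:\ \lambda^hv\in\Lambda\}.$$

Cliffords preserve $h$. Also $h=0$ on $\Sigma$, since otherwise Clifford invariance would give $\Lambda=\lambda\Lambda$, which is impossible for a nonzero lattice.

Suppose two such vectors differ by a phase $\zeta$. Then $\zeta$ is their inner product, so it lies in $\mathbb Z[\omega,1/\lambda]$. The relation $\zeta\bar\zeta=1$ forces it to be a unit of $\mathbb Z[\omega]$. Thus $h$ depends only on the state.

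For a Hermitian Pauli operator $P$, let $B_P=(I+P)/\sqrt2$. We claim that $B_P\Lambda\subset\Lambda$. If $v\in\Sigma$ is an eigenvector of $P$, then $B_Pv$ is $0$ or $\sqrt2v$. Otherwise some stabilizer $G$ of $v$ anticommutes with $P$, and $B_Pv=(G+P)v/\sqrt2$. This lies in $\Sigma$, because $(G+P)/\sqrt2$ is a Clifford conjugate of $H$.

The conjugate of $T$ with axis $P$ is $T_P=\omega I+(\lambda/\sqrt2)B_P$, so

$$\lambda T_P=\lambda\omega I+\eta B_P .\tag{14}$$

Hence $T_P$ raises $h$ by at most one, and $\tau(v)\ge h(v)$. Since $T_P^2$ is a Clifford, $T_P$ also lowers $h$ by at most one.

Put $v_0=\lambda^{h(v)}v\in\Lambda\setminus\lambda\Lambda$. By (14), $T_P$ raises $h$ unless $B_Pv_0\in\lambda\Lambda$. Call $P$ *bad* in that case. If $P$ and $Q$ anticommute, then

$$I=\sqrt2\,(B_P+B_Q)-B_PB_Q-B_QB_P .$$

They cannot both be bad, since this identity would put $v_0$ in $\lambda\Lambda$. The bad axes therefore commute pairwise, and account for at most $2^n-1$ of the $4^n-1$ labels.

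Whatever the past, a uniform rotation thus raises $h$ by one with probability at least $1-1/(2^n+1)$, and otherwise lowers it by at most one. Summing over the $t$ gates gives

$$\mathbb E\,\tau(U|0^n\rangle)\ \ge\ \mathbb E\,h\ \ge\ \Big(1-\frac2{2^n+1}\Big)t.$$

Any circuit for $U$ also prepares $U|0^n\rangle$, so $\tau(U)\ge\tau(U|0^n\rangle)$. ∎
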